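# Arbitrage prices of American contingent claims in finite markets – a short proof by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a frictionless discrete-time market with finitely many scenarios, the buyer of an American contingent claim gains nothing by exercising in fractions. If the market is also arbitrage-free, the buyer's and seller's prices can be written in terms of martingale measures and stopping times. We give short proofs of these results of Pennanen and King. The main step is to divide the buyer's hedge by the unexercised fraction of the claim. In each scenario, the outcome of fractional exercise then becomes an average of outcomes of ordinary exercise, and a first hitting time guarantees the same amount. Both price formulas come from one separation lemma. The proofs use no Snell envelopes, backward induction, dual programs or minimax theorem.

## 1 Introduction

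The holder of an *American contingent claim* (ACC) with payoff process $X=(X_k)_{k=0}^K$ selects at most one stage $k$ and collects $X_k$ at that stage. The *buyer's price* is the largest debt that the holder can be sure to repay by exercising and trading. The *seller's price* is the least capital with which the writer can meet every exercise decision.

Pennanen and King [10, Theorems 3–5] studied these prices in frictionless markets with a finite sample space, for payoffs of arbitrary sign. Their main results are that the buyer's mixed-integer problem has an exact linear relaxation and that, in the absence of arbitrage, the two prices equal

$$
\max_{\tau\in\mathcal T}\min_{Q\in\mathcal M}E^Q\beta_\tau X_\tau=\min_{Q\in\mathcal M}\max_{\tau\in\mathcal T}E^Q\beta_\tau X_\tau
\qquad\text{and}\qquad
\max_{\tau\in\mathcal T}\max_{Q\in\mathcal M}E^Q\beta_\tau X_\tau .
$$

Here $\beta$ is the discount process, $\mathcal T$ the set of stopping times and $\mathcal M$ the set of martingale measures.

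There are two established routes to such results. That of [10] goes through two Lagrangian duals, complementary slackness, the European pricing theorem of King [9], a minimax theorem, the extreme points of the set of fractional exercise strategies and, for the seller, a change of variables on a relative interior. Its rounding step is faulty as written; see the example after Theorem 3. Camcı and Pınar [4] gave another proof that the relaxation is exact. As we recall it, they point out the fault and remove fractional values one node at a time by means of auxiliary linear programs.

The other route is dynamic programming. Föllmer and Schied [7] use upper and lower Snell envelopes, pasting of measures and a uniform Doob decomposition, and they cover general probability spaces, which we do not. Roux and Zastawniak [14, 15] give recursions on finite trees that allow transaction costs. Even without costs, this route needs a recursion for each price, a duality argument at each node, and a verification that the local hedges and measures combine into optimal global ones.

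In this paper, we prove Theorems 3–5 of [10], under the same numbers and with no added assumptions, by a more direct argument. For the buyer, one interchange of sums rounds the exercise strategy on the whole tree at once. A separating hyperplane then gives a saddle point. For the seller, the same separation gives a martingale measure concentrated on the scenarios where an optimal hedge becomes tight. We take only two facts from outside [12, Theorem 11.3 and Corollary 27.3.2]:

- For disjoint nonempty convex sets $C,U\subset\mathbb R^n$, there is a $q\ne0$ such that $q\cdot x\le q\cdot u$ for all $x\in C$ and $u\in U$.
- A linear program with a finite optimum value has an optimal solution.

In particular, neither the fundamental theorem of asset pricing nor the European pricing theorem is assumed.

Several ingredients are familiar. The relaxation comes from [10]. Bookkeeping with the unexercised fraction is standard for randomized stopping times; see Chalasani and Jha [5] and [15]. Convex duality for fractional exercise is used by Bayraktar and Zhou [3] and by Acciaio, Beiglböck, Kolosov and Pammer [1], and Lemma 1 below is the usual separation argument. Pathwise maxima of payoff minus a martingale appear in Davis and Karatzas [6], Rogers [13] and Haugh and Kogan [8]. What we have not seen elsewhere is the rounding rule (5)–(7) and the resulting proof of the minimax identity.

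Section 2 sets up the model and proves two lemmas. Sections 3 and 4 treat the buyer and the seller, and they complete the proof. Section 5 gives pathwise formulas for the two prices, and Section 6 discusses portfolio constraints.

## 2 Preliminaries

We work in the model of [10]. The sample space $\Xi$ is finite, and every scenario $\xi\in\Xi$ has positive probability. Relations between random variables are therefore understood pointwise. Information is given by a filtration $(\mathcal F_k)_{k=0}^K$, where $\mathcal F_0$ is trivial and, without loss of generality, $\mathcal F_K$ contains all subsets of $\Xi$. The price process $S=(S^0,\dots,S^J)$ and the real-valued payoff process $X$ are adapted, $S^0>0$, and $\beta_k=S_0^0/S_k^0$.

Write

$$
R_k=\beta_k(S^1_k,\dots,S_k^J),\qquad Z_k=\beta_kX_k
$$

for the discounted prices and payoffs. The decision never to exercise, written $\tau=+\infty$ in [10], will be represented by an extra stage $K+1$, with

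$$
\mathcal F_{K+1}=\mathcal F_K,\qquad R_{K+1}=R_K,\qquad Z_{K+1}=0.
$$

Thus $\mathcal T$ is the finite set of stopping times with values in $\{0,\dots,K+1\}$, and $Z_\tau$ is the quantity $\beta_\tau X_\tau$ of the introduction.

A *hedge* is an adapted $\mathbb R^J$-valued process $h=(h_k)_{k=0}^K$. Its discounted gains are

$$
G_k(h)=\sum_{l=0}^{k-1}h_l\cdot(R_{l+1}-R_l),\qquad k=0,\dots,K+1,
$$

and we write $G(h)=G_{K+1}(h)=G_K(h)$. For $\tau\in\mathcal T$, the stopped hedge $h^\tau_k=h_k1_{\{\tau>k\}}$ satisfies $G(h^\tau)=G_\tau(h)$.

The problems in [10] are stated for adapted portfolios $\theta=(\theta^0,h)$ that satisfy budget equations

$$
S_0\cdot\theta_0=w+c_0,\qquad S_k\cdot(\theta_k-\theta_{k-1})=c_k,\quad k=1,\dots,K, \tag{1}
$$

with initial wealth $w$ and adapted inflows $c$. Since $\beta_kS_k^0$ is constant, discounting and summing shows that (1) is equivalent to

$$
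\beta_kS_k\cdot\theta_k=w+\sum_{l=0}^k\beta_lc_l+G_k(h),\qquad k=0,\dots,K. \tag{2}
$$

Given any hedge $h$, equation (2) determines $\theta^0$, so we may work with $h$ alone. In particular, the market is *arbitrage-free* when $G(h)\ge0$ implies $G(h)=0$.

Let $\mathcal M$ be the compact set of probability measures on $\Xi$ under which $R$ is a martingale. These measures may vanish on some scenarios. Testing with hedges supported on a single atom at a single stage shows that $Q\in\mathcal M$ if and only if $E^QG(h)=0$ for every $h$. Applying this to $h^\tau$ gives

$$
E^QG_\tau(h)=0\qquad\text{for all }Q\in\mathcal M,\ \tau\in\mathcal T. \tag{3}
$$

**Lemma 1** *Let $A\subset\Xi$ be nonempty, $C$ a nonempty convex set of random variables, and $c\in\mathbb R$. Suppose that $\min_A\,(f+G(h))\le c$ for every $f\in C$ and every hedge $h$. Then some $Q\in\mathcal M$ satisfies $Q(A)=1$ and $E^Qf\le c$ for all $f\in C$.*

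**Proof.** The restrictions to $A$ of the variables $f+G(h)$ form a convex subset of $\mathbb R^A$ disjoint from $U=(c,\infty)^A$. Hence there is a $q\neq0$ with $q\cdot(f+G(h))\le q\cdot u$ for all $f\in C$, all $h$ and all $u\in U$. Letting one coordinate of $u$ grow shows that $q\ge0$, so $q$ can be normalized to a probability measure $Q$ on $A$. Letting $u$ decrease to $c$ gives $E^Qf+E^QG(h)\le c$. Since $h$ may be replaced by any real multiple of itself, $E^QG(h)=0$. $\square$

The second lemma is not needed until Section 4.

**Lemma 2** *Assume that the market is arbitrage-free. Let $B\in\mathcal F_k$ and let $c$ be $\mathcal F_k$-measurable. If $G(h)\ge c$ on $B$, then $G_k(h)\ge c$ on $B$.*

**Proof.** Let $B'=B\cap\{G_k(h)<c\}$. Following $h$ only on $B'$, and only from stage $k$ on, yields the gain $1_{B'}(G(h)-G_k(h))$. This is positive on $B'$ and zero elsewhere, so $B'$ is empty. $\square$

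## 3 Buyer's price

Let $\tilde E$ be the convex set of adapted processes $e=(e_k)_{k=0}^K$ with $e\ge0$ and $\sum_{k=0}^Ke_k\le1$. Its $\{0,1\}$-valued elements form a set $E$, and they correspond to stopping times through $e_k=1_{\{\tau=k\}}$.

The buyer maximizes $V$ over $e\in E$ and portfolios that satisfy $S_K\cdot\theta_K\ge0$ and (1) with $w=-V$ and $c_k=X_ke_k$. By (2), this is the problem

$$
\underset{V,\,h,\,e}{\text{maximize}}\quad V\qquad\text{subject to}\quad \sum_{k=0}^Ke_kZ_k+G(h)\ge V,\quad e\in E. \tag{BP}
$$

Its optimum value $b\in[0,+\infty]$ is the buyer's price. Replacing $E$ by $\tilde E$ gives a linear program, called (BPR).

**Theorem 3** *Whether or not the market is arbitrage-free, (BP) and (BPR) have the same optimum value. If this value is finite, (BPR) has an optimal solution with $e\in E$.*

**Proof.** Let $(V,h,e)$ be feasible for (BPR). We must show that $V\le b$. The triple $\lambda(V,h,e)$ is feasible for each $\lambda\in(0,1)$, and we can let $\lambda\uparrow1$ at the end. We may therefore assume that $\sum_{k=0}^Ke_k<1$.

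Put $e_{K+1}=1-\sum_{k=0}^Ke_k>0$. The fraction still unexercised after stage $l$,

$$
r_l=1-\sum_{k=0}^le_k=\sum_{k=l+1}^{K+1}e_k,\qquad l=0,\dots,K, \tag{4}
$$

is positive and $\mathcal F_l$-measurable. So

$$
g_l=h_l/r_l \tag{5}
$$

defines a hedge. Interchanging sums gives

$$
\sum_{k=0}^{K+1}e_kG_k(g)=\sum_{l=0}^Kr_l\,g_l\cdot(R_{l+1}-R_l)=G(h),
$$

and the constraint of (BPR) becomes

$$
\sum_{k=0}^{K+1}e_k\,\bigl(Z_k+G_k(g)\bigr)\ge V. \tag{6}
$$

The weights are nonnegative and sum to one. In each scenario, at least one of the numbers $Z_k+G_k(g)$ is therefore at least $V$, and

$$
\tau=\min\{k\mid Z_k+G_k(g)\ge V\} \tag{7}
$$

belongs to $\mathcal T$. Since $Z_\tau+G(g^\tau)\ge V$, hedging with $g^\tau$ and exercising at $\tau$ is feasible for (BP). Hence $V\le b$.

Finally, (BP) consists of finitely many linear programs, one for each $e\in E$. Its value is thus attained when finite, and any optimal solution also solves (BPR). $\square$

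The time (7) need not be the first stage with $e_k>0$, where the proof in [10] would exercise fully. Suppose that cash is the only asset, $K=2$, and there are two scenarios, distinguished at stage 1, with payoffs $(0,0,2)$ and $(0,1,0)$. Then $b=1$, and exercising $(0,\frac12,\frac12)$ in the first scenario and $(0,1,0)$ in the second is optimal for (BPR). Full exercise at stage 1 in the first scenario pays nothing. Rule (7) waits there until stage 2.

**Theorem 4** *If the market is arbitrage-free, then*

$$
b=\max_{\tau\in\mathcal T}\min_{Q\in\mathcal M}E^QZ_\tau=\min_{Q\in\mathcal M}\max_{\tau\in\mathcal T}E^QZ_\tau .
$$

**Proof.** A feasible $V$ exceeding all values of $Z_0,\dots,Z_{K+1}$ would force $G(h)>0$, so $b$ is finite. An optimal solution of (BP) provides $h^*$ and $\tau^*$ with $Z_{\tau^*}+G(h^*)\ge b$.

Let $C=\{\sum_{k=0}^Ke_kZ_k\mid e\in\tilde E\}$. This set is convex and contains every $Z_\tau$. For $f\in C$ and any $h$, the number $\min_\Xi(f+G(h))$ is a feasible value of $V$ in (BPR), so it is at most $b$ by Theorem 3. Lemma 1 with $A=\Xi$ and $c=b$ now gives a $Q^*\in\mathcal M$ for which the first inequality in

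$$
E^{Q^*}Z_\tau\le b\le E^QZ_{\tau^*}\qquad\text{for all }\tau\in\mathcal T,\ Q\in\mathcal M
$$

holds. The second follows by taking expectations in $Z_{\tau^*}+G(h^*)\ge b$. Thus $(\tau^*,Q^*)$ is a saddle point with value $b$. $\square$

## 4 Seller's price

The seller minimizes $V$ over portfolios that satisfy (1) with $w=V$ and $c=0$, together with $S_k\cdot\theta_k\ge X_k$ for $k=0,\dots,K$ and $S_K\cdot\theta_K\ge0$. By (2), this is the problem

$$
\underset{V,\,h}{\text{minimize}}\quad V\qquad\text{subject to}\quad V+G_k(h)\ge Z_k,\quad k=0,\dots,K+1. \tag{SP}
$$

This linear program is feasible and requires $V\ge Z_0$, so it has an optimal solution. Its optimum value $s$ is the seller's price.

**Theorem 5** *If the market is arbitrage-free, then*

$$
s=\max_{\tau\in\mathcal T}\max_{Q\in\mathcal M}E^QZ_\tau=\max_{Q\in\mathcal M}\max_{\tau\in\mathcal T}E^QZ_\tau .
$$

**Proof.** Let $(s,h)$ be optimal, with slack $Y_k=s+G_k(h)-Z_k\ge0$. By (3),

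$$
E^QZ_\tau=s-E^QY_\tau\le s\qquad\text{for all }Q\in\mathcal M,\ \tau\in\mathcal T.
$$

It remains to find a pair with $E^QY_\tau=0$. Let $A=\bigcup_{k=0}^{K+1}\{Y_k=0\}$. This set is nonempty, since otherwise $s$ could be lowered.

Suppose that some hedge $g$ has $\min_AG(g)>0$. After scaling, $G(g)\ge1$ on $A$, so Lemma 2 gives $G_k(g)\ge1$ on $\{Y_k=0\}$ for every $k$. As there are finitely many constraints, a small $\varepsilon>0$ then satisfies

$$
Y_k+\varepsilon\,(G_k(g)-1)\ge0,\qquad k=0,\dots,K+1.
$$

This says that $(s-\varepsilon,h+\varepsilon g)$ is feasible, a contradiction.

Lemma 1 therefore applies with $C=\{0\}$ and $c=0$, and gives a $Q\in\mathcal M$ with $Q(A)=1$. Let $\tau$ be the first $k$ with $Y_k=0$, and $K+1$ if there is none. Then $Y_\tau=0$ on $A$, so $E^QY_\tau=0$. $\square$

## 5 The arbitrage-free interval

By Theorems 4 and 5, $b\le s$ in an arbitrage-free market. The averaging argument also describes the end-points of $[b,s]$ without measures or stopping times, and it rounds any solution of (BPR) without passing to a limit.

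**Corollary 6** *If the market is arbitrage-free, then*

$$
b=\max_g\ \min_{\xi\in\Xi}\ \max_{0\le k\le K+1}\bigl(Z_k+G_k(g)\bigr)(\xi),
\qquad
s=\min_g\ \max_{\xi\in\Xi}\ \max_{0\le k\le K+1}\bigl(Z_k-G_k(g)\bigr)(\xi),
$$

*where $g$ ranges over hedges. Moreover, let $(b,h,e)$ solve (BPR), and define $g$ by (4) and (5), with $g_l=0$ where $r_l=0$. Then $g^\tau$ and the time $\tau$ given by (7) with $V=b$ solve (BP).*

**Proof.** The formula for $s$ restates (SP). For any $g$, applying (7) with $V=\min_\Xi\max_k(Z_k+G_k(g))$ gives a feasible point of (BP), so this number is at most $b$.

Now let $(b,h,e)$ and $g$ be as in the last part of the statement, and put $e_{K+1}=r_K$. Let $\rho$ be the first $l$ with $r_l=0$, and $K+1$ if there is none. On $\{\rho=k\}$ nothing is exercised after stage $k$. Lemma 2 with $B=\{\rho=k\}$ and $c=b-\sum_{l\le k}e_lZ_l$, applied for each $k$, therefore gives

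$$
\sum_{l=0}^{K+1}e_lZ_l+G_\rho(h)\ge b.
$$

Interchanging sums as before gives $\sum_{k=0}^{K+1}e_kG_k(g)=G_\rho(h)$. Hence (6) holds with $V=b$, and the remaining assertions follow as in Theorem 3. $\square$

Whether the end-points are themselves arbitrage-free prices is a separate question, treated in [10, Section 5], to which we add nothing.

## 6 More realistic market models

The proof of Theorem 3 changes a hedge only by multiplying each $h_k$ by a nonnegative $\mathcal F_k$-measurable factor. The equality of optimum values therefore persists if both (BP) and (BPR) require $h_k\in D$, where $D\subset\mathbb R^J$ is any cone containing the origin, convex or not. This covers bans on short sales of the securities $1,\dots,J$, as long as the position in security $0$ is unrestricted.

Bounded position limits can destroy the equality. Let $K=J=1$, $S^0\equiv1$, $S_0^1=2$ and $X_0=1$. Let $(S_1^1,X_1)$ equal $(3,4)$ in one scenario and $(1,0)$ in the other, and require $|h_0|\le1$. Immediate exercise guarantees $1$, and waiting guarantees at most $\max_{|h_0|\le1}\min\{4+h_0,-h_0\}=1$. However, $e_0=e_1=\frac12$ and $h_0=-1$ yield $\frac32$ in both scenarios. Here (5) would call for the forbidden position $g_0=-2$.

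Fractional exercise can also benefit the buyer under proportional transaction costs; see [11] and [15, Example 3.6]. When European options are available for static hedging, the minimax identity of Theorem 4 can fail for the calibrated martingale measures [2, Example 2.1]. In both settings the step that breaks down is (5), because positions can no longer be rescaled freely at each stage.
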